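# The Limits of Edge Selection by Directed Acyclic Graph Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that aggregate directed acyclic graphs (DAGs) come with oracle inequalities for prediction, but they are judged by their edges. We determine how closely the best candidate can be matched in structural Hamming distance, in equal-variance Gaussian models with bounded spectrum and edge coefficients bounded away from zero. Suppose that $K$ fixed candidates have depth at most $h\ge3$ and that the best has at most $r\ge1$ wrong edges. Then every procedure makes, in the worst case, at least of order

$$hr+\frac{h^2\log K}{n}$$

errors. This holds when $K\le2^h$, the sample size $n$ is below a constant multiple of $\log(p/r)$, and the number of nodes $p$ is large enough to hold our construction. A polynomial-time procedure that is given the spectral and coefficient bounds attains this rate for every $p$ and $K$, once $n$ exceeds a constant. Held-out likelihood does not attain it: for large $h$, the DAGgr method of Wu et al. (2026) can make of order $h^2r$ errors with unlimited data.

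## 1 Introduction

An estimated DAG is read edge by edge, since each arrow is a claim about a direct effect. Different algorithms return different arrows, so it is natural to pool their outputs. Wu et al. (2026) propose DAGgr, which weights $K$ candidates by held-out likelihood and keeps the edges whose total weight exceeds a threshold.

They give two kinds of guarantee. For prediction, they state an oracle inequality with leading constant one. For edges, they prove consistency under the assumption that the weights concentrate on nearly correct graphs. Their main simulations suggest more, namely that the aggregate is about as accurate as the best candidate in structural Hamming distance (SHD). We ask how much of this any method can guarantee.

Earlier work falls into three groups. The first concerns **aggregation**. Optimal remainders are known for regression (Tsybakov, 2003), and optimal leading constants for density estimation (Bousquet et al., 2019). Weight consistency appears as an assumption for variable selection in Ye et al. (2018). For DAGs, Liu et al. (2026) prove asymptotic optimality in Kullback–Leibler loss, and weight consistency for nested candidates of which one contains the true graph.

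The second concerns **equal-variance structure learning**. The graph is identifiable (Peters and Bühlmann, 2014) and minimizes the least-squares risk (van de Geer and Bühlmann, 2013; Loh and Bühlmann, 2014). With the other parameters fixed, exact recovery takes of order $\log p$ observations (Gao et al., 2022; Daskalakis et al., 2025).

The third concerns **imperfect advice**, which can reduce the number of interventions needed to orient a graph (Choo et al., 2023) or the number of observations needed to learn a Gaussian distribution (Bhattacharyya et al., 2024).

To our knowledge, none of this work bounds the SHD of an aggregate by that of the best candidate, or shows that such a bound is impossible. Below the threshold for exact recovery, the answer turns out to depend on the depth of the candidates.

**Contributions.** All results assume a bounded spectrum and a lower bound on the edge coefficients.

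1. *A lower bound for all procedures.* In the range of parameters given in Theorem 1, no oracle inequality for SHD can have a leading constant of smaller order than $h$, or a total bound of smaller order than $hr+h^2\log K/n$.
2. *A matching procedure.* Comparing residual variances across one cut for each ordered pair of candidates attains this rate in polynomial time, for $n$ above a constant and with no dependence on $p$ (Theorem 2).
3. *The exact cost of using likelihood.* Among DAG matrices with coefficients bounded away from zero, SHD is at most of order $h^2$ times the excess risk, where $h$ is the true depth. This order is sharp, and in the extremal example DAGgr loses a factor of order $h^2$ against the best candidate (Theorem 3).

Section 2 sets up the model and Section 3 describes the procedure. Section 4 gives the lower and upper bounds, and Section 5 treats likelihood weights and consistency. Section 6 builds the examples and Section 7 concludes. The theorems are proved in the appendix.

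## 2 Model Setup

We observe $n$ independent copies of $X\in\mathbb R^p$, where

$$X_j=\sum_{i\ne j}U_{ij}X_i+\epsilon_j,\qquad \epsilon_j\overset{\text{i.i.d.}}{\sim}N(0,\sigma^2).\tag{1}$$

Both $U$ and $\sigma$ are unknown. The matrix $U$ is a *DAG matrix*, meaning that its support $\mathcal E^*=\mathcal E(U)$ is acyclic. Let $\Sigma=\operatorname{Cov}(X)$, so that $\det(\Sigma/\sigma^2)=1$. For given $M\ge2$ and $\beta\in(0,1]$, we assume throughout:

- **(C1)** (*Bounded spectrum.*) The number $\sigma^2$ and the eigenvalues of $\Sigma/\sigma^2$ lie in $[1/M,M]$.
- **(C2)** (*Edge strength.*) $|U_{ij}|\ge\beta$ for all $(i,j)\in\mathcal E^*$.

Since $\|I-U\|^2\le M$, every row and column of $U$ has at most $M/\beta^2$ nonzero entries. The true graph therefore has maximum degree at most $d/2$, where $d=\lceil4M/\beta^2\rceil$.

The candidates $\mathcal E^{(1)},\dots,\mathcal E^{(K)}$, with $K\ge2$, are fixed DAGs on $[p]$. They may have been learned from an independent sample.

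**Notation.** We write $\nabla$ for symmetric difference and $r_k=|\mathcal E^{(k)}\nabla\mathcal E^*|$. This counts a reversed edge twice, so it is within a factor of two of the usual SHD. The *level* $\operatorname{lev}_{\mathcal A}(j)$ of a node in a DAG $\mathcal A$ is the number of nodes on the longest directed path ending at $j$. The *depth* is the largest level, and $h_k$ is the depth of $\mathcal E^{(k)}$. An edge $(i,j)$ is *backward for* $\mathcal A$ if $\operatorname{lev}_{\mathcal A}(i)>\operatorname{lev}_{\mathcal A}(j)$.

For a DAG matrix $V$, put

$$v_j=\operatorname{Var}\Big(X_j-\sum_iV_{ij}X_i\Big),\qquad \Delta(V)=\sum_{j=1}^p\Big(\frac{v_j}{\sigma^2}-1\Big).$$

Thus $\sigma^2\Delta(V)$ is the excess predictive risk, and $\Delta(V)/2$ is the Kullback–Leibler divergence of the true law from the model $(V,\sigma)$. In upper bounds, constants depend only on $(\beta,M)$. In lower bounds they are absolute.

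## 3 Aggregation by Cut Comparisons

If a candidate is correct, all its residual variances equal $\sigma^2$. If it reverses a long stretch of the graph, they can be slightly too small upstream and slightly too large downstream. The likelihood adds these deviations, which nearly cancel. Algorithm 1 also sums them on the downstream side of a cut, where they accumulate.

**Algorithm 1 (Cut comparisons).**

**Input:** The candidates, the data, and $(\beta,M)$.

- **Step 1: Trimming.** While a candidate has a node of degree greater than $d$, delete all its edges at that node. Then discard duplicate candidates.

- **Step 2: Fitting.** For each candidate $\mathcal B$, regress every node on its parents by least squares. Let $\widehat V^{\mathcal B}$ hold the coefficients, and let $\widehat v_j^{\mathcal B}$ be the residual sum of squares divided by $n-|\mathrm{pa}_{\mathcal B}(j)|$. For $\mathcal H\subseteq\mathcal B$, put
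$$\psi_{\mathcal B}(\mathcal H)=\#\{e\in\mathcal H:|\widehat V^{\mathcal B}_e|<\beta/2\}-|\mathcal H|/2.$$

- **Step 3: Comparison.** For each ordered pair $(\mathcal A,\mathcal B)$ of distinct candidates, let $J$ be the set of nodes whose parent sets differ, and let
$$\widehat s=\frac1{|J|}\min\Big\{\sum_{j\in J}\widehat v_j^{\mathcal A},\ \sum_{j\in J}\widehat v_j^{\mathcal B}\Big\}.$$
Among the sets $T=\{j:\operatorname{lev}_{\mathcal A}(j)>t\}$, choose one that maximizes the size of $\mathcal F=\{(i,j)\in\mathcal B:i\in T,\ j\notin T\}$. The evidence against $\mathcal B$ is
$$\operatorname{Ev}(\mathcal B\mid\mathcal A)=\max\Big\{\sum_{j\in J}(\widehat v_j^{\mathcal B}-\widehat s),\ \sum_{j\in J\cap T}(\widehat v_j^{\mathcal B}-\widehat s),\ \psi_{\mathcal B}(\mathcal F),\ \psi_{\mathcal B}(\mathcal B\setminus\mathcal A)\Big\}.$$

- **Step 4: Selection.** With $\max\emptyset=0$, let
$$\operatorname{rad}(\mathcal A)=\max\{|\mathcal A\nabla\mathcal B|:\operatorname{Ev}(\mathcal B\mid\mathcal A)\le\operatorname{Ev}(\mathcal A\mid\mathcal B)\}.$$

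**Output:** A trimmed candidate $\widehat{\mathcal E}$ that minimizes $\operatorname{rad}$.

The output is acyclic, and the running time is polynomial in $(n,p,K)$. The sets $J$, $T$ and $\mathcal F$ do not depend on the data. Step 4 is the selection rule of Birgé (2006).

## 4 Theoretical Properties

We first state the lower bound. An *estimator* is any randomized rule that returns an edge set. It need not return a candidate, or even a DAG.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $\beta\le1/4$ and $M\ge225$, and let $n,r\ge1$, $h\ge3$ and $K\ge2$ be integers with*

$$p\ge Cr\big(h+e^{6n\beta^2}\big).$$

*(a) There are $K$ candidates of depth at most $h$ such that, for every estimator, some model satisfying (C1)–(C2) has $\min_kr_k\le r$ and*

$$\mathbb E|\widehat{\mathcal E}\nabla\mathcal E^*|\ge c\,hr.$$

*(b) If also $K\le2^h$ and $p\ge CKh^2\log K/n$, the same holds with*

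$$\mathbb E|\widehat{\mathcal E}\nabla\mathcal E^*|\ge c\Big(hr+\frac{h^2\log K}{n}\Big).$$

*In both parts $\sigma=1$, and the candidates and the true graph have depth at most $h$ and maximum degree at most four.*

**Remark 1 (One missing edge).** Take $K=2$, $r=1$ and $h$ proportional to $p$ in part (a). One of two given graphs is correct except for a single edge, yet every estimator makes of order $p$ errors. Up to a constant, nothing improves on reporting the empty graph.

**Remark 2 (The range of $n$).** Some restriction on $n$ is necessary. Once $n\ge C(\beta,M)\log p$, the graph can be recovered without any candidates (Gao et al., 2022; Daskalakis et al., 2025). For fixed $(\beta,M)$ and $r\le\sqrt p$, Theorem 1 reaches this threshold up to a constant factor.

**Theorem 2.** *Assume (C1)–(C2). There are $C$ and $n_0$, depending only on $(\beta,M)$, such that for all $p$, all lists of candidates, all $n\ge n_0$ and all $\delta\in(0,1)$, Algorithm 1 satisfies*

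$$|\widehat{\mathcal E}\nabla\mathcal E^*|\le C\min_k\Big\{h_kr_k+\frac{h_k^2\log(K/\delta)}{n}\Big\}$$

*with probability at least $1-\delta$. The same bound holds in expectation with $\log K$ in place of $\log(K/\delta)$.*

**Remark 3 (The minimax rate).** For fixed $(\beta,M)$ and $n\ge n_0$, the two theorems match throughout the range of Theorem 1(b). Only the depth of the comparison candidate enters the upper bound. If the true depth is known to be at most $h$, one may first replace each candidate by a nearest DAG of depth at most $h$. This at most doubles each $r_k$, although we do not claim that it can be done efficiently.

### 4.1 Residual Variance Across a Cut

The upper bounds rest on two deterministic inequalities. We state them for $\sigma=1$; in general they apply to $X/\sigma$. The determinant argument behind Lemma 1(a) is standard (van de Geer and Bühlmann, 2013; Loh and Bühlmann, 2014). Part (b) localizes it to a cut, and allows a few true edges to cross that cut the wrong way.

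**Lemma 1.** *Let $V$ be a DAG matrix and $\Delta=\Delta(V)$.*

*(a) $\sum_j(\sqrt{v_j}-1)^2\le\Delta$.*

*(b) If $(S,T)$ partitions $[p]$ and at most $b$ true edges go from $T$ to $S$, then*

$$\|V_{TS}\|_F^2\le2M\Big\{\sum_{j\in T}(v_j-1)+2\Delta+b\log M\Big\}.$$

*Proof.* List $S$ before $T$, write $\Sigma=L^\top L$ with $L$ the upper triangular Cholesky factor, and set $W=L(I-V)$. Column $j$ of $W$ has squared norm $v_j$, and $\det W=1$. Let $s_i$ be the singular values of $W$ and $Q$ its orthogonal polar factor. Then

$$\Delta=\sum_i(s_i^2-1-2\log s_i)\ge\sum_i(s_i-1)^2=\|W-Q\|_F^2.$$

The columns of $Q$ are unit vectors, which proves (a).

Orthogonality gives $\|Q_{TS}\|_F^2=|T|-\|Q_{TT}\|_F^2=\|Q_{ST}\|_F^2$. Hence

$$\|W_{TS}\|_F\le\|W_{ST}\|_F+\sqrt{2\Delta}.\tag{2}$$

Since $L_{TS}=0$, we have $W_{TS}=-L_{TT}V_{TS}$ and $W_{TT}=L_{TT}(I-V_{TT})$. Here $L_{TT}^\top L_{TT}=\operatorname{Cov}(X_T\mid X_S)\succeq I/M$, so $\|V_{TS}\|_F^2\le M\|W_{TS}\|_F^2$.

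Factor $\det\Sigma_{SS}$ into conditional variances along a true topological order. A node whose parents all lie in $S$ contributes $1$, and each of the at most $b$ other nodes contributes at most $M$. As $V_{TT}$ is acyclic, $(\det W_{TT})^2=1/\det\Sigma_{SS}\ge M^{-b}$. Applying $x\ge1+\log x$ to the squared singular values gives $\|W_{TT}\|_F^2\ge|T|-b\log M$. Therefore

$$\|W_{ST}\|_F^2=\sum_{j\in T}v_j-\|W_{TT}\|_F^2\le\sum_{j\in T}(v_j-1)+b\log M.$$

Squaring (2) proves (b). ∎

**Lemma 2.** *Let $\mathcal A$ be a DAG with $|\mathcal A\nabla\mathcal E^*|\le r$. Let $V$ be a DAG matrix with $N$ edges that are backward for $\mathcal A$. Then*

$$\|V-U\|_F^2\le M\{2\Delta(V)+4(1+\log M)(N+r)\}.$$

*Proof.* Order the nodes by their level in $\mathcal A$, breaking ties by a topological order of $V$. Let $G$ be the set of nodes that come after all their parents in both $U$ and $V$. Then $|G^c|\le N+r$.

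Let $\tau_j$ be the variance of $X_j$ given all earlier nodes. Since $\prod_j\tau_j=1$ and $\tau_j\le M$,

$$\sum_{j\in G}(1-\tau_j)\le-\sum_{j\in G}\log\tau_j=\sum_{j\notin G}\log\tau_j\le(N+r)\log M.$$

Write $U_j,V_j$ for the $j$th columns and $\|a\|_\Sigma^2=a^\top\Sigma a$. For $j\in G$, let $Z_j$ be the coefficient vector of $X_j$ on all earlier nodes. By Pythagoras, $\|U_j-Z_j\|_\Sigma^2=1-\tau_j$ and $\|V_j-Z_j\|_\Sigma^2=v_j-\tau_j$. Hence

$$\|V_j-U_j\|_\Sigma^2\le2(v_j-1)+4(1-\tau_j).$$

For $j\notin G$, the variable $(V_j-U_j)^\top X$ is the difference of two residuals, so $\|V_j-U_j\|_\Sigma^2\le2(v_j-1)+4$. Sum over $j$ and use $\Sigma\succeq I/M$. ∎

## 5 Likelihood Weights and Edge Selection

DAGgr fits each candidate on half of the data and gives it a weight proportional to a prior weight times its held-out likelihood raised to a power $\lambda>0$. It averages the weights $w_k$ over splits, keeps the edges whose total weight exceeds a threshold, and prunes any cycles. The next theorem says how much structural information the underlying risk carries.

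**Theorem 3.** *(a) Assume (C1)–(C2), and let the true graph have depth $h$. Every DAG matrix $V$ whose nonzero entries are at least $\beta$ in absolute value satisfies*

$$|\mathcal E(V)\nabla\mathcal E^*|\le C(\beta,M)\,h^2\,\Delta(V).$$

*(b) There are absolute constants $c,h_0>0$ such that, for all integers $h\ge h_0$ and $r\ge1$, some model satisfying (C1)–(C2) with $\beta=1/4$ and $M=225$ admits two candidates with the following properties. The candidates and the true graph have depth at most $h$. The candidates have equally many edges, and their population least-squares matrices $V^{(1)},V^{(2)}$ have absolute value at least $1/4$ on every edge. Moreover,*

$$r_1=r,\qquad r_2\ge c\,h^2r,\qquad \Delta(V^{(1)})=r,\qquad \Delta(V^{(2)})\le r/2.$$

*For any fixed $\lambda$, number of splits, positive prior and threshold in $(0,1)$, DAGgr returns $\mathcal E^{(2)}$ with probability tending to one as $n\to\infty$.*

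**Remark 4 (Penalties do not help).** A likelihood is easily misled by a candidate padded with null edges, and that failure can be addressed by penalizing the edge count or deleting small coefficients. In part (b) the edge counts are equal and no coefficient is small.

Following Wu et al. (2026), call the weights *weakly consistent* if $\sum_kw_kr_k/|\mathcal E^*|\to0$ in probability. Their edge-selection theorems assume this property or a stronger one. Our results show when a nearly correct candidate is enough.

**Corollary 1.** *Fix $\beta\le1/4$ and $M\ge225$, and consider sequences of models satisfying (C1)–(C2) as $n\to\infty$.*

*(a) If $\min_k\{h_kr_k+h_k^2\log K/n\}=o(|\mathcal E^*|)$, then Algorithm 1 satisfies $|\widehat{\mathcal E}\nabla\mathcal E^*|/|\mathcal E^*|\to0$ in probability.*

*(b) If $p\ge e^{7n\beta^2}$, there are pairs of candidates of depth $O(\sqrt{np})$ for which every weighting rule fails to be weakly consistent along some sequence of models with $\min_kr_k=1$ and $|\mathcal E^*|\asymp p$.*

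*Proof.* Part (a) follows from Theorem 2 and Markov's inequality.

For (b), apply Theorem 1(b) with $K=2$, $r=1$ and $h=\lfloor c_1\sqrt{np}\rfloor$, where $c_1$ is small, to the estimator that returns candidate $k$ with probability $w_k$. The models in that proof have $\min_kr_k=1$ and of order $h^2/n\asymp p$ edges. The variable $\sum_kw_kr_k/p$ is at most $4$ and its mean is bounded away from zero, so it does not tend to zero in probability. ∎

In the setting of part (b), consistent edge selection is thus possible at depth $o(\sqrt{np})$ and can be impossible at depth of order $\sqrt{np}$.

## 6 Nearly Reversible Networks

A stationary Gaussian chain has the same law in both directions (Weiss, 1975). It is also known that edges which are hard to detect can overturn conclusions about orientation (Robins et al., 2003; Kelly and Mayo-Wilson, 2010). These two ideas give the term $hr$. For the terms in $h^2$ we need a nearly reversible graph that is wide as well as deep.

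Fix $\rho_0\in(0,1/2]$. For $\rho\in[0,\sqrt3/2]$, let $\nu(\rho)=1/(1-\rho^2)\in[1,4]$, and put $\nu_0=\nu(\rho_0)$. A variable has *index* $\rho$ if its variance is $\nu(\rho)$. We use four gates, each with fresh standard normal noise.

| Gate | Input variances | Equations | Output variances |
|---|---|---|---|
| Wire $\rho\to\rho'$, with $\rho'\ge\rho_0$ | $\nu(\rho)$ | $Y=\rho'\sqrt{\nu(\rho')/\nu(\rho)}\,X+\epsilon$ | $\nu(\rho')$ |
| Fork | $\nu_0$ | $Y=\rho_0X+\epsilon,\quad Z=\rho_0X+\epsilon'$ | $\nu_0,\ \nu_0$ |
| Splitter | $4$ | $Y=X/2+\epsilon,\quad Z=(X-Y)/\sqrt2+\epsilon'$ | $2,\ 2$ |
| Merger | $2,\ 2$ (independent) | $X=Y+Z/\sqrt2+\epsilon$ | $4$ |

The two ends of a wire have correlation $\rho'$. The splitter and the merger give $(X,Y,Z)$ the same covariance matrix,

$$\begin{pmatrix}4&2&\sqrt2\\2&2&0\\\sqrt2&0&2\end{pmatrix}.\tag{3}$$

In particular, the two outputs of a splitter are independent.

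A *network* is an acyclic arrangement of gates in which each node is an input of at most one gate and an output of at most one gate, and every gate receives inputs as prescribed in the table. The *roots* are the nodes that are not outputs. They are independent centered Gaussians.

**Lemma 3.** *A network whose roots have variance one is an instance of (1) with $\sigma=1$ and maximum degree at most four. It satisfies (C1) with $M=225$ and (C2) with $\beta=\rho_0/2$.*

*Proof.* All coefficients have absolute value in $(\rho_0/2,\sqrt3]$. Each node has at most two parents. It also has at most two children, since a splitter output can only feed a wire or a merger. Hence $\|U\|\le2\sqrt3$ and $\Sigma\succeq I/20$.

Let $\xi$ be the vector of standardized variables. Each gate $g$ has the form $\xi_{\rm out}=R_g\xi_{\rm in}+\zeta_g$, where $\zeta_g$ depends only on that gate's noise and $\operatorname{Cov}(\zeta_g)\preceq I$. The norm of $R_g$ is $\rho'$ for a wire, $\sqrt2\rho_0$ for a fork, and $\sqrt3/2$ for a splitter or merger.

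Together these equations read $\xi=R\xi+\zeta$, with $\operatorname{Cov}(\zeta)\preceq I$. The blocks $R_g$ occupy disjoint rows and disjoint columns, so $\|R\|\le\sqrt3/2$. All variances are at most $4$, whence $\|\Sigma\|\le4(1-\sqrt3/2)^{-2}<225$. ∎

The *reverse* of the wire $\rho\to\rho'$ is the wire $\rho'\to\rho$ with input and output exchanged. The splitter and merger are reverses of each other.

**Definition 1 (Lens).** Let $\ell\ge1$ and $0\le m\le\ell$ be integers, and put $\ell_t=\lceil2^{(t-m)/2}\ell\rceil$.

1. Start from a root of index $\rho_0$. Raise the index to $\sqrt3/2$ along $\ell_0$ wires with equal increments.
2. For $t=1,\dots,m$, apply a splitter to the end of each strand. Raise each of the resulting $2^t$ strands from index $1/\sqrt2$ to $\sqrt3/2$ along $\ell_t$ wires with equal increments.
3. Apply the reverses of all these gates in the opposite order, on new nodes, ending at a single node of index $\rho_0$.

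The *reversed lens* has the same nodes, is rooted at the last one, and has every gate replaced by its reverse. It is a relabeled copy of the lens and shares no edge with it.

**Lemma 4.** *A lens has depth at most $15\ell$, at most $7\cdot2^m\ell$ nodes, and between $2\cdot2^m\ell$ and $9\cdot2^m\ell$ edges. Its wires satisfy*

$$\sum_{\text{wires}}(\rho'-\rho)^2\le7\cdot2^m/\ell.\tag{4}$$

*The Kullback–Leibler divergence between the lens and the reversed lens, in either direction, is at most $203\cdot2^m/\ell$.*

*Proof.* There are $2\sum_t2^t\ell_t\in[2^{m+1}\ell,2^{m+2}\ell]$ wires, $2^m-1$ splitters and $2^m-1$ mergers, which gives the counts. The depth is at most $1+2\sum_t\ell_t+3m\le7\ell+5m+3\le15\ell$. The left side of (4) is at most

$$2\sum_{t=0}^m\frac{2^t}{\ell_t}\le\frac2\ell\sum_{t=0}^m2^{(t+m)/2}\le\frac{7\cdot2^m}{\ell}.$$

By (3) and induction, the current ends of the strands are independent after each gate is applied. The lens is therefore a network, and the variables of each gate $g$ have the joint density $f_g$ prescribed by the table.

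Let $\mu_j$ be the marginal density of node $j$. The density of the lens is $\prod_gf_g/\prod_j\mu_j$, where $j$ runs over all nodes but the first and last. The reversed lens has density $\prod_g\bar f_g/\prod_j\mu_j$, with the same denominator, where $\bar f_g$ belongs to the reverse of $g$. The divergence is thus $\sum_g\mathrm{KL}(f_g\|\bar f_g)$.

Splitters and mergers contribute zero, by (3). For a wire, the two laws have equal marginals and correlations $\rho'$ and $\rho$. Diagonalizing and using $x-1-\log x\le(x-1)^2/x$ gives

$$\mathrm{KL}(f_g\|\bar f_g)\le\frac12\sum_\pm\frac{(\rho'-\rho)^2}{(1\pm\rho)(1\pm\rho')}\le29(\rho'-\rho)^2.$$

Now apply (4). The other direction follows by symmetry. ∎

Reversing a lens changes of order $2^m\ell$ edges at a divergence of order at most $2^m/\ell$. The ratio $\ell^2$ is the source of the squared depth.

**Remark 5 (Faithfulness).** The splitter uses an exact cancellation, but Theorem 1 does not depend on this. Its proof involves finitely many models, and the bounds in Lemma 3 are strict. A sufficiently small generic perturbation of the coefficients makes all these models faithful and preserves the result.

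## 7 Conclusion and Discussion

In the range of Theorem 1, no aggregation method can match the best candidate in SHD up to a factor independent of depth. The optimal error is of order $hr+h^2\log K/n$. Cut comparisons attain it, whereas held-out likelihood can make of order $h^2r$ errors with unlimited data.

Several questions remain. We have not optimized the dependence of $C$ and $n_0$ on $(\beta,M)$, and our constants are too large to guide practice directly. Conditions (C1)–(C2) exclude hubs of growing degree. The lower bound does not cover $r=0$, and its second term does not cover $K>2^h$. The rate may be smaller in those cases.

## Appendix A Proofs

### A.1 Proof of Theorem 1

Take $\rho_0=2\beta$, so that $\nu_0\le e^{6\beta^2}$. Nodes not used below are isolated, and candidates are repeated if fewer than $K$ are needed.

A root of variance $\nu_0$ is not allowed in model (1). We therefore give each root a parent, and hide that parent among many independent nodes. The calculation is the usual second-moment method (Ingster and Suslina, 2003).

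**Lemma 5.** *Consider $K'\ge2$ networks on a common node set, each with exactly $r$ roots, all of variance $\nu_0$. Let their laws be $P_k$, and let their edge sets be at pairwise distance at least $2D$. Suppose that $n\,\mathrm{KL}(P_k\|P_0)\le0.3\log K'$ for some law $P_0$ and all $k$.*

*Add $N=\lceil201r\nu_0^n\rceil$ independent standard normal nodes, called decoys. For an injection $\iota:[r]\to[N]$, form model $(k,\iota)$ by making the $a$th root of network $k$ the output of a wire $0\to\rho_0$ from decoy $\iota(a)$. Then every estimator has $\mathbb E|\widehat{\mathcal E}\nabla\mathcal E^*|\ge D/20$ in some model $(k,\iota)$.*

*Proof.* Let $\mathbb P_k$ be the law of $n$ observations from $P_k$ together with independent decoys. Let $\overline{\mathbb P}_k$ be the law of $n$ observations from model $(k,\iota)$, averaged over a uniform $\iota$. The decoys have the same law under both. So do the other nodes given the roots and decoys.

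Apply the chain rule for divergence to the data columns of the $r$ roots, given the decoys. By convexity, the $a$th term can only increase if we also condition on $\iota(1),\dots,\iota(a-1)$. The likelihood ratio is then the average of the ratios $\Lambda_i$ over the $N-a+1$ unused decoys, where $\Lambda_i$ corresponds to $\iota(a)=i$.

Under $\mathbb P_k$, the $\Lambda_i$ are independent with mean one given the root's column. Also $\mathbb E\Lambda_i^2=(1-\rho_0^2)^{-n}=\nu_0^n$. Bounding each divergence by the corresponding $\chi^2$ divergence gives

$$\mathrm{KL}(\overline{\mathbb P}_k\|\mathbb P_k)\le\frac{r\nu_0^n}{N-r}\le\frac1{200}.$$

By Pinsker's inequality, the total variation distance is at most $1/20$.

Restrict $\widehat{\mathcal E}$ to the nodes of the networks, and let $\widehat k$ index a nearest network edge set. If $\widehat k\ne k$, the error in model $(k,\iota)$ is at least $D$. Choose $k$ with $\mathbb P_0(\widehat k=k)\le1/K'$. If $\mathbb P_k(\widehat k=k)\ge0.9$, data processing would give

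$$n\,\mathrm{KL}(P_k\|P_0)\ge0.9\log K'-0.33>0.3\log K',$$

where $0.33$ bounds the binary entropy on $[0.9,1]$. This contradicts the hypothesis. Hence $\overline{\mathbb P}_k(\widehat k\ne k)\ge1/10-1/20$, and the same bound holds for some $\iota$. ∎

We use the network edge sets as candidates. Model $(k,\iota)$ differs from candidate $k$ by its decoy edges only, and it satisfies (C1)–(C2) by Lemma 3.

*Part (a).* Take $r$ disjoint chains of $h-1$ nodes, joined by wires $\rho_0\to\rho_0$. In the first network all chains point forward, and in the second they all point backward. Each chain has covariance $\nu_0\rho_0^{|i-j|}$ in both, so $P_1=P_2$. Lemma 5 applies with $D=r(h-2)\ge hr/3$. With the decoys, the depth is $h$ and the number of nodes is at most $Cr(h+e^{6n\beta^2})$.

*Part (b).* Let $C_0$ be a large absolute constant. If $h\log K/n\le C_0$, part (a) suffices. Assume otherwise. Since $\log K\le h$, we then have $h^2>C_0$. Set

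$$q=\lceil(\log_2K)/8\rceil,\qquad K'=2^q\le K,\qquad\ell=\lfloor h/60\rfloor,$$

and let $m$ be the largest integer with $203\,n2^m/\ell\le0.3\log K'$. For large $C_0$, we have $m\ge0$ and $2^m\le\ell h\le2^\ell$. Moreover,

$$2^m\ell\asymp h^2\log K/n.$$

Take a complete binary tree with $K'$ leaves, and identify each leaf with the first node of its own lens. Let $P_0$ be the network in which everything points away from the top of the tree. The top has variance $\nu_0$, and the tree is made of forks.

In network $k$, reverse lens $k$ and direct the tree away from leaf $k$, using forks and wires $\rho_0\to\rho_0$. The other lenses are unchanged. This network has a single root, at the far end of lens $k$.

Under both $P_0$ and $P_k$, tree nodes at distance $t$ have covariance $\nu_0\rho_0^t$. Given leaf $k$, the nodes outside lens $k$ are independent of that lens and have the same conditional law under both. Lemma 4 therefore gives $n\,\mathrm{KL}(P_k\|P_0)\le0.3\log K'$.

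Any two networks differ on two entire lenses, so Lemma 5 applies with one root and $D=2^m\ell$. With the decoys, the depth is at most $30\ell+2q\le3h/4+2\le h$. The number of nodes is at most $C(e^{6n\beta^2}+Kh^2\log K/n)$. This gives a lower bound of order $h^2\log K/n$. Using whichever of the two constructions gives the larger bound proves (b). ∎

### A.2 Proof of Theorem 2

Each trimming step removes more false edges than true ones, because true degrees are at most $d/2$. Trimming thus increases neither $r_k$ nor $h_k$, and we may assume that all degrees are at most $d$.

Let $V^{\mathcal B}$ and $v_j^{\mathcal B}$ be the population least-squares coefficients and residual variances of $\mathcal B$. Call $e\in\mathcal B$ *misjudged* if $|\widehat V_e^{\mathcal B}-V_e^{\mathcal B}|>\beta/4$.

**Lemma 6.** *Fix a candidate $\mathcal B$, a node set $I$ and an edge set $\mathcal H\subseteq\mathcal B$. For $n\ge n_0$ and $x>0$, each of the following has probability at least $1-2e^{-x}$:*

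$$\Big|\sum_{j\in I}(\widehat v_j^{\mathcal B}-v_j^{\mathcal B})\Big|\le C\Big(\sqrt{\frac{|I|x}{n}}+\frac xn\Big),\tag{5}$$

$$\#\{e\in\mathcal H:e\text{ is misjudged}\}\le\frac{|\mathcal H|}4+\frac{Cx}n.\tag{6}$$

*Proof.* We use Theorem 1(i) of Chen et al. (2015). If centered, jointly Gaussian vectors $Y_j$ have joint covariance at most $\kappa\operatorname{diag}(\operatorname{Cov}Y_j)$ in the semidefinite order, then all nonnegative measurable $f_j$ satisfy

$$\mathbb E\prod_jf_j(Y_j)\le\prod_j\big(\mathbb Ef_j(Y_j)^\kappa\big)^{1/\kappa}.\tag{7}$$

Let $Y_j$ be the data on the family $\{j\}\cup\mathrm{pa}_{\mathcal B}(j)$. Every node lies in at most $d+1$ families. For vectors $u_j$ supported on these families,

$$\Big\|\sum_ju_j\Big\|_\Sigma^2\le\sigma^2M(d+1)\sum_j\|u_j\|^2\le M^2(d+1)\sum_j\|u_j\|_\Sigma^2.$$

The observations are independent, so (7) holds with $\kappa=M^2(d+1)$.

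By joint Gaussianity, $\widehat v_j^{\mathcal B}\sim v_j^{\mathcal B}\chi^2_{n_j}/n_j$ with $n_j=n-|\mathrm{pa}_{\mathcal B}(j)|\ge n/2$, whether or not $\mathcal B$ is correct. Also $v_j^{\mathcal B}\le M^2$. By (7), the sum in (5) has moment generating function at most $\exp(C\theta^2|I|/n)$ for $|\theta|\le n/C$. Chernoff's bound gives (5).

Each coefficient error at node $j$ is distributed as $aZ/(\chi^2_{n_j+1})^{1/2}$, where $Z$ is standard normal and independent of the denominator. Here $a^2$ is a ratio of two conditional variances, so $a\le M$. Let $B_j$ indicate that some edge into $j$ is misjudged. It follows that $\mathbb P(B_j=1)\le e^{-c_0n}$ for $n\ge n_0$ and some $c_0=c_0(\beta,M)>0$.

Let $B$ be the sum of the $B_j$ over the heads of edges in $\mathcal H$. By (7), $\mathbb Ee^{c_0nB/\kappa}\le2^{|\mathcal H|}$. Thus $B\le C(|\mathcal H|+x)/n$ with probability at least $1-e^{-x}$. At most $dB$ edges of $\mathcal H$ are misjudged, so enlarging $n_0$ gives (6). ∎

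Put $x=\log(8K^2/\delta)$. With probability at least $1-\delta$, (5) and (6) hold for the two node sets and two edge sets used in every $\operatorname{Ev}(\mathcal B\mid\mathcal A)$. We work on this event.

Fix a candidate $\mathcal A$ with depth $h$ and error $r$. Let $\mathcal B$ satisfy $\operatorname{Ev}(\mathcal B\mid\mathcal A)\le\operatorname{Ev}(\mathcal A\mid\mathcal B)$, and write

$$D=|\mathcal A\nabla\mathcal B|\ge|J|,\qquad z=r+\sqrt{Dx/n}+x/n,\qquad V=V^{\mathcal B}.$$

We show that $D\le Chz$.

*Step 1: The variance estimate.* At all but $r$ nodes, $\mathcal A$ has the true parents, so $\sum_j|v_j^{\mathcal A}-\sigma^2|\le Cr$. Outside $J$, the two candidates have the same residual variances. Hence

$$\Big|\sum_{j\in J}(v_j^{\mathcal B}-\sigma^2)-\sigma^2\Delta(V)\Big|\le Cr.\tag{8}$$

Since $\Delta(V)\ge0$, (5) shows that both sums defining $\widehat s$ are at least $|J|\sigma^2-Cz$. The sum for $\mathcal A$ is at most $|J|\sigma^2+Cz$. Therefore

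$$|J|\,|\widehat s-\sigma^2|\le Cz.\tag{9}$$

*Step 2: The evidence against $\mathcal A$.* By (5) and (9), both variance terms in $\operatorname{Ev}(\mathcal A\mid\mathcal B)$ are at most $Cz$. All but $dr$ edges of $\mathcal A$ enter a node with its true parents, and these edges have $|V_e^{\mathcal A}|\ge\beta$. By (6), both $\psi_{\mathcal A}$ terms are at most $dr+Cx/n$. Consequently,

$$\operatorname{Ev}(\mathcal B\mid\mathcal A)\le\operatorname{Ev}(\mathcal A\mid\mathcal B)\le Cz.\tag{10}$$

*Step 3: Consequences for $\mathcal B$.* Combine (10) with (5), (8) and (9), and recall that nodes outside $J$ contribute at most $Cr$. This gives

$$\Delta(V)\le Cz,\qquad\sum_{j\in T}\Big(\frac{v_j^{\mathcal B}}{\sigma^2}-1\Big)\le Cz.\tag{11}$$

An edge with $|V_e|<\beta/4$ is counted by $\psi_{\mathcal B}$ unless it is misjudged. For $\mathcal H=\mathcal F$ and for $\mathcal H=\mathcal B\setminus\mathcal A$, (6) and (10) therefore give

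$$|\mathcal H|/4\le\#\{e\in\mathcal H:|V_e|\ge\beta/4\}+Cz.\tag{12}$$

*Step 4: Backward edges.* No edge of $\mathcal A$ leaves $T$, so at most $r$ true edges do. Lemma 1(b) and (11) give $\sum_{e\in\mathcal F}V_e^2\le Cz$, and then (12) gives $|\mathcal F|\le Cz$. Every backward edge crosses one of fewer than $h$ level cuts, and $\mathcal F$ is the largest crossing set. So $\mathcal B$ has at most $Chz$ edges that are backward for $\mathcal A$.

*Step 5: All edges.* Lemma 2 now gives $\|V-U\|_F^2\le Chz$. Each true edge absent from $\mathcal B$ contributes at least $\beta^2$ to this sum, so $|\mathcal A\setminus\mathcal B|\le r+Chz$. Each false edge with $|V_e|\ge\beta/4$ contributes at least $\beta^2/16$, and at most $r$ edges of $\mathcal B\setminus\mathcal A$ are true. By (12), $|\mathcal B\setminus\mathcal A|\le Chz$.

We have shown $D\le Ch(r+\sqrt{Dx/n}+x/n)$. Solving for $D$ yields

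$$\operatorname{rad}(\mathcal A)\le C(hr+h^2x/n).$$

If $\widehat{\mathcal E}\ne\mathcal A$, then one of the two enters the maximum that defines the other's radius. Hence

$$|\widehat{\mathcal E}\nabla\mathcal A|\le\max\{\operatorname{rad}(\mathcal A),\operatorname{rad}(\widehat{\mathcal E})\}=\operatorname{rad}(\mathcal A).$$

The triangle inequality proves the probability bound. The algorithm does not depend on $\delta$, so integrating the tail gives the bound in expectation. ∎

### A.3 Proof of Theorem 3

*Part (a).* Rescale so that $\sigma=1$, and write $\Delta=\Delta(V)$. Let $N$ be the number of edges of $V$ that are backward for $\mathcal E^*$. If no such edge enters $j$, then no $V$-parent of $j$ is a true descendant of $j$, so $v_j\ge1$. Thus at most $N$ nodes have $v_j<1$. By Lemma 1(a) and Cauchy–Schwarz, every node set $T$ satisfies

$$\sum_{j\in T}(v_j-1)\le\Delta+2\sum_j(1-\sqrt{v_j})_+\le\Delta+2\sqrt{N\Delta}.$$

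Sum Lemma 1(b) over the level cuts of $\mathcal E^*$, for which $b=0$. Every backward edge crosses at least one of them, so

$$\beta^2N\le2Mh\big(3\Delta+2\sqrt{N\Delta}\big).$$

Hence $N\le Ch^2\Delta$. Lemma 2 with $\mathcal A=\mathcal E^*$ then gives

$$\beta^2|\mathcal E(V)\nabla\mathcal E^*|\le\|V-U\|_F^2\le Ch^2\Delta.$$

*Part (b).* Take $\rho_0=1/2$ and $\ell=\lfloor h/16\rfloor$. Let $m$ be the largest integer with $2^m\le\ell/1008$, which is nonnegative for $h\ge h_0$. The true model consists of $r$ independent blocks. Each block has two components:

- a standard normal node $H$ that feeds a lens through a wire $0\to\rho_0$;
- a separate edge $Y\to Z$ with coefficient one, which is a wire $0\to1/\sqrt2$.

Lemma 3 gives (C1)–(C2). In each block, candidate 1 omits $Y\to Z$ and is otherwise correct. Candidate 2 keeps $Y\to Z$, reverses the lens and leaves $H$ isolated. The candidates have equally many edges, and all depths are at most $15\ell+1\le h$. We have $r_1=r$, $\Delta(V^{(1)})=r$ and $r_2\ge4r2^m\ell\ge ch^2r$.

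Consider candidate 2. By (3), the outputs of its splitters and mergers have the coefficients in the table and residual variance one. For a true wire $\rho\to\rho'$, regressing the input on the output gives the coefficient $\rho'\sqrt{\nu(\rho)/\nu(\rho')}\ge1/4$ and the residual variance $\nu(\rho)/\nu(\rho')$. A wire and its mirror image therefore contribute

$$\frac{\nu(\rho)}{\nu(\rho')}+\frac{\nu(\rho')}{\nu(\rho)}-2=(\rho'^2-\rho^2)^2\nu(\rho)\nu(\rho')\le48(\rho'-\rho)^2$$

to $\Delta(V^{(2)})$. The last node of the lens has no parent and contributes $\nu_0-1=1/3$. By (4),

$$\Delta(V^{(2)})\le r\Big(\frac13+\frac{168\cdot2^m}{\ell}\Big)\le\frac r2.$$

Now let $n\to\infty$ with the model fixed. On each split, the fitted coefficients of candidate $k$ converge in probability to $V^{(k)}$, and its fitted noise variance converges to $1+\Delta(V^{(k)})/p$. Up to a common constant, its held-out log-likelihood per observation converges to

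$$-\frac p2\log\Big(1+\frac{\Delta(V^{(k)})}p\Big).$$

This is strictly larger for $k=2$, so $w_2\to1$ in probability. With probability tending to one, the edges above the threshold are exactly those of $\mathcal E^{(2)}$. This graph is acyclic, so nothing is pruned. ∎
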